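# Leakage Versus Number of States in Wiretap Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence is sent over a degraded wiretap channel by a finite-state encoder and decoder, at a fixed rate and with a small symbol error rate. We ask how small the leakage rate can be made with $q$ states. We give a single-letter condition under which the leakage is at least $q^{-\theta}$ for large $q$, even if only one of the two machines is limited to $q$ states. For $\theta\le1$, we give a second condition under which $q^{-\theta+o(1)}$ is achievable with random state transitions at the encoder. In the high-rate range $\theta\le 1$, the bounds meet whenever the main channel is noiseless. They also meet in explicit ranges for binary symmetric and erasure channels, and near the secrecy capacity under a non-degeneracy condition. In these cases, $1+\theta$ is the order at which a Rényi version of the secrecy capacity equals the complexity of the sequence per channel use. Finally, suppose that the encoder's state transitions are deterministic, the sequence has positive complexity, and the wiretapper's channel matrix has linearly independent rows. Then no number of states makes the leakage vanish.

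## 1. Introduction

Wyner [2] showed that the noise in a wiretapper's channel can take the place of a secret key. At every rate below the secrecy capacity, a randomized block code delivers the message to the legitimate receiver while the leakage tends to zero. Such a code spreads each random choice over a long block, so it needs memory.

Much is known about the dependence of secrecy on the block length. Hayashi [4] bounded the leakage by a decaying exponential whose rate is given by Rényi quantities of orders between 1 and 2. Bastani Parizi, Telatar and Merhav [5] found the exact exponents of the standard random ensembles. For privacy amplification of i.i.d. sources, Li, Yao and Hayashi [6] proved a converse that is tight at high rates. Above capacity, Cheng, Hirche and Tomamichel [7] recently determined a strong converse exponent.

Less is known about the dependence on memory. Convolutional constructions for the wiretap channel appear in [8], [9], and Reshef and Vadhan [10] proved space bounds for a class of streaming extractors. In ordinary channel coding, Viterbi [11] found the best power of the number of states at which the error probability of a trellis code decays at high rates (see also Forney [12]). We know of no corresponding law for leakage.

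Merhav [1] introduced a setting in which this question can be posed for all machines at once. There, an individual sequence is sent over the wiretap channel by finite-state machines that act on chunks of fixed lengths. His converse on the bandwidth expansion factor does not involve the number of encoder states. His encoder has a random output and a deterministic next state, and random transitions are mentioned in a footnote and set aside.

In this work, we fix a bandwidth expansion factor that suffices for secrecy and ask how the leakage depends on the number of states. Both the number of encoder states and the type of transitions turn out to matter.

Our first two results are a converse for arbitrary machines and a coding theorem for encoders with random transitions. At high rates, for the channels listed in Theorem 3, they show that the least leakage with $q$ states is $q^{-\theta^*+o(1)}$, with a single-letter formula for $\theta^*$. Unlimited memory at one end does not improve this exponent. Our last result concerns deterministic transitions. If the wiretapper's matrix has linearly independent rows and the sequence has positive complexity, the leakage then has a positive floor that no number of states removes.

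Several ideas are borrowed. Charging $\ln q$ for the state at the boundary of a block is standard in the individual-sequence literature, and is used in [1]. Looking at a window of critical length, and analyzing merged trellis paths, come from [11], [12]. Passing to a test channel is Haroutunian's method [13], and our estimate of the mean leakage follows the Rényi technique of [4]. Two further arguments are needed here. The converse chooses its windows according to the transmitted symbols, because a general machine has no fixed composition. The coding theorem secures every message by a concentration argument, because expurgation would destroy the finite-state structure.

Section 2 defines the problem. Section 3 states and discusses the main results, Section 4 treats deterministic transitions, and Section 5 contains the proofs.

## 2. Notation, Definitions, and Problem Setting

### 2.1 Notation

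All alphabets are finite, logarithms are natural, and $h_2$ is the binary entropy function. For a channel $V$ and an input distribution $P$, we write $V_x$ for the row $V(\cdot|x)$, $PV$ for the output distribution, and $I(P,V)$ for the mutual information. We put $D(V\|W|P)=\sum_xP(x)D(V_x\|W_x)$, and define $D(V\|Q|P)$ in the same way for a fixed distribution $Q$. For $\theta>0$,

$$D_{1+\theta}(W\|Q|P)=\frac1\theta\sum_{x:P(x)>0}P(x)\ln\sum_zW(z|x)^{1+\theta}Q(z)^{-\theta}.$$

At $\theta=0$ this is read as $D(W\|Q|P)$.

A channel $V'$ is *less noisy* than $V$ if $D(PV'\|P'V')\ge D(PV\|P'V)$ for all $P,P'$. This holds if $V$ is a degraded version of $V'$. It implies $I(P,V')\ge I(P,V)$ for all $P$, and it is preserved under products of channels [15].

### 2.2 Definitions and Problem Setting

Let $\boldsymbol u=(u_1,u_2,\ldots)$ be an individual sequence over an alphabet of size $\alpha\ge2$. The main channel $Q_{\rm M}$ maps $\mathcal X$ to $\mathcal Y$, where $|\mathcal X|=\beta$. A second channel $Q_{\rm W}$ maps $\mathcal Y$ to the wiretapper's alphabet $\mathcal Z$. Both are memoryless, and $W=Q_{\rm M}Q_{\rm W}$ is their cascade. The secrecy capacity is $C_{\rm s}=\max_P[I(P,Q_{\rm M})-I(P,W)]$.

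Positive integers $k$ and $m$ are fixed throughout, and $\lambda=m/k$. At time $i=0,1,\ldots$, the encoder reads a chunk $\tilde u_i$ of $k$ source symbols. It then draws a chunk $\tilde X_i\in\mathcal X^m$ and its next state from a fixed conditional distribution,

$$(\tilde X_i,S^{\rm e}_{i+1})\sim P(\cdot,\cdot\,|\,\tilde u_i,S^{\rm e}_i).$$

The decoder is deterministic and has an arbitrary fixed delay of $d$ chunks:

$$\tilde V_{i-d}=f(\tilde Y_i,S_i^{\rm d}),\qquad S^{\rm d}_{i+1}=g(\tilde Y_i,S^{\rm d}_i).$$

The machines have $q_{\rm e}$ and $q_{\rm d}$ states, respectively, and fixed initial states. Let $q_{\rm r}$ be the largest number of encoder states that have positive probability after any one input string. Then $q_{\rm r}\le q_{\rm e}$, and the encoders of [1] have $q_{\rm r}=1$.

The error rate and the leakage rate of a system are

$$P_{\rm b}=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{V_i\ne u_i\},\qquad \mathcal L=\limsup_{n\to\infty}\frac1n\max_\mu I_\mu(U^n;Z^N).$$

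Here $V_i$ is the reconstruction of $u_i$, $k$ divides $n$, $N=\lambda n$, and $\mu$ ranges over all distributions of $U^n$. The security metric is that of [1]. Unlike [1], we allow random transitions and delay, and we require reliability only on average along $\boldsymbol u$. Our converses therefore also cover the systems of [1].

Let $\mathcal L^*(q,\epsilon_{\rm r})$ be the infimum of $\mathcal L$ over systems with $q_{\rm e},q_{\rm d}\le q$ and $P_{\rm b}\le\epsilon_{\rm r}$. The system may depend on $\boldsymbol u$.

Since the machines work at a fixed rate, we measure complexity following Ziv [3]. Let $h(\boldsymbol v)$ be the exponential growth rate of the number of distinct length-$n$ substrings of a sequence $\boldsymbol v$. Let $H_\delta(\boldsymbol u)$ be the infimum of $h(\boldsymbol v)$ over all $\boldsymbol v$ that differ from $\boldsymbol u$ on a set of upper density at most $\delta$. Define

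$$H(\boldsymbol u)=\lim_{\delta\downarrow0}H_\delta(\boldsymbol u),\qquad R=\frac{H(\boldsymbol u)}{\lambda}.$$

Thus $R$ is the complexity of the sequence per channel use.

## 3. Results

Let $\mathcal Q$ be the convex hull of the rows of $W$, that is, the set of output distributions that the encoder can produce at the wiretapper. Define

$$C(\theta)=\max_P\max_{Q\in\mathcal Q}\big[I(P,Q_{\rm M})-D_{1+\theta}(W\|Q|P)\big].\tag{1}$$

The maximum exists by upper semicontinuity. The function $C$ is non-negative and non-increasing, with $C(0)=C_{\rm s}$. Its limit as $\theta\to\infty$ is denoted by $C(\infty)$.

Let $\mathcal V(P)$ be the set of channels $V$ from the support of $P$ to $\mathcal Z$ such that $V_x\ll W_x$ and $Q_{\rm M}$ is less noisy than $V$ on that support. This set contains $W$. For $\theta>0$, define

$$\Psi_\theta(P,V)=I(P,Q_{\rm M})-\min_{Q\in\mathcal Q}D(V\|Q|P)+\frac{1+\theta}{\theta}D(V\|W|P),$$

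$$\bar C(\theta)=\sup_P\inf_{V\in\mathcal V(P)}\Psi_\theta(P,V).\tag{2}$$

The variational formula for Rényi divergence [16] states that

$$D(V\|Q|P)-\frac{1+\theta}\theta D(V\|W|P)\le D_{1+\theta}(W\|Q|P).\tag{3}$$

When the right side is finite, equality holds for $V_x\propto W_x^{1+\theta}Q^{-\theta}$. By (3) and the choice $V=W$, we have $C(\theta)\le\bar C(\theta)\le C_{\rm s}$.

**Theorem 1.** *Let $\theta>0$ and $R>\bar C(\theta)$. There are $\epsilon_0>0$ and $q_0$ such that, for every $q\ge q_0$, every system with $P_{\rm b}\le\epsilon_0$ and $\min\{q_{\rm r},q_{\rm d}\}\le q$ satisfies*

$$\mathcal L\ge q^{-\theta}.$$

**Theorem 2.** *Let $0<\theta\le1$ and $R<C(\theta)$. For every $\epsilon_{\rm r}>0$, every $\eta>0$, and all sufficiently large $q$,*

$$\mathcal L^*(q,\epsilon_{\rm r})\le q^{-\theta+\eta}.$$

The next theorem gives cases in which the two bounds meet.

**Theorem 3.** *Let $C(\infty)<R<C_{\rm s}$ and $\theta^*=\sup\{\theta:C(\theta)>R\}$. Suppose that $\theta^*\le1$ and that one of the following holds.*

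*(a) The main channel is noiseless, and $W$ is arbitrary.*

*(b) $Q_{\rm M}$ and $W$ are binary symmetric with crossover probabilities $p_1<p_2<1/2$, and $[p_2/(1-p_2)]^{1+\theta^*}>p_1/(1-p_1)$.*

*(c) $Q_{\rm M}$ and $W$ are erasure channels with erasure probabilities $e_1<e_2<1$, and $e_2/[e_2+(1-e_2)\beta^{\theta^*}]>e_1$.*

*(d) The rows of $Q_{\rm M}$ are linearly independent, $Q_{\rm W}$ has no zero entry, and $C_{\rm s}-R$ is smaller than a positive constant determined by the channels.*

*Then for every $\eta>0$, every sufficiently small $\epsilon_{\rm r}>0$, and all sufficiently large $q$,*

$$q^{-\theta^*-\eta}\le\mathcal L^*(q,\epsilon_{\rm r})\le q^{-\theta^*+\eta}.$$

**Discussion.**

1. *Either machine is a bottleneck.* Theorem 1 limits only one machine, while Theorem 2 limits both. The exponent in Theorem 3 is therefore unchanged if either machine is given any finite number of states. It is also unchanged if the encoder is given any finite amount of additional memory that depends only on the source.

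2. *Explicit formulas.* In cases (b) and (c), $\theta^*$ solves, respectively,

$$R=-\frac1\theta\ln\big[p_2^{1+\theta}+(1-p_2)^{1+\theta}\big]-h_2(p_1),\tag{4}$$

$$R=(1-e_1)\ln\beta-\frac1\theta\ln\big[e_2+(1-e_2)\beta^\theta\big].\tag{5}$$

   For example, take a noiseless binary main channel, $e_2=1/2$, and $R=0.45$ bits. Then $\theta^*\approx0.58$.

3. *Memory near capacity.* Expanding (4) gives $\theta^*\sim2(C_{\rm s}-R)/\sigma^2$ as $R\uparrow C_{\rm s}$, where $\sigma^2=p_2(1-p_2)\ln^2[(1-p_2)/p_2]$. Hence, asymptotically, each halving of the leakage costs $\sigma^2/[2(C_{\rm s}-R)]$ more bits of memory at each end.

4. *An interpretation.* In the erasure example, each erasure supplies one secret bit, and the source consumes secret bits at a constant rate. A machine with $q$ states can hold a reserve of $\log_2q$ bits. Equation (5) is the equation for the exponent of the probability that this reserve runs out. The proofs do not use this picture.

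5. *The distribution $Q$.* The divergence term in (1) is the Augustin information (see [20]), with its center restricted to $\mathcal Q$. The center need not be $PW$. The code makes it available by occasionally sending a dummy frame. An atypical stretch of observations can then be explained by such a frame, so it reveals less about the source.

6. *What is not determined.* We do not find the exponent when $\theta^*>1$. This range is analogous to that of rates below the cutoff rate in [11]. For channels with $\bar C>C$, we obtain only the two bounds.

## 4. Encoders with a Deterministic Next-State Function

The next bound is cruder than Theorem 1, but it holds at every positive rate and for every number of states.

**Theorem 4.** *Suppose that $R>0$ and the rows of $W$ are linearly independent. There are $\epsilon_0,c_1>0$, independent of the system, and $c_2$, depending only on $W$, such that every system with $P_{\rm b}\le\epsilon_0$ satisfies*

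$$\mathcal L\ge c_1\min\{q_{\rm r},q_{\rm d}\}^{-c_2/R}.$$

*In particular, if the encoder's next state is a function of its current state and input, then $\mathcal L\ge c_1$ for all $q_{\rm e}$ and $q_{\rm d}$.*

The rank condition holds for all binary symmetric and erasure channels of positive capacity. It is the known obstruction to exact independence in the study of perfect privacy [14].

For these channels, the encoders of [1] can approach zero leakage only if the chunk lengths $k$ and $m$ grow, as they do in the block scheme proposed there. With random transitions, fixed $k$ and $m$ suffice whenever $R<C_{\rm s}$, by Theorem 2.

## 5. Proofs

We write $U=U^n$, and $\mathbb P$ for the joint law of all variables in the system. A *window* $J$ is an interval of chunk times. We denote by $X_J,Y_J,Z_J$ the channel symbols in the window, and by $X_-,Y_-,Z_-$ all earlier ones.

A *product event* for $J$ is an event $\mathcal E$ of positive probability that is the intersection of an event determined by $X_-$ and one determined by $X_J$. Put

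$$\kappa_{\mathcal E}=-\ln\mathbb P(\mathcal E),\qquad I_{\mathcal E}=I(U;Y_J|Z_-,\mathcal E).$$

We use three standard facts. First, for random variables $A,B$ and any conditional distribution $\phi$,

$$\mathbb E[-\ln\phi(A|B)\,|\,\mathcal E]\ge H(A|B,\mathcal E),\qquad \mathbb E[-\ln\mathbb P(A|B)\,|\,\mathcal E]\le H(A|B,\mathcal E)+\kappa_{\mathcal E}.\tag{6}$$

The second inequality holds because $D(\mathbb P(\cdot|\mathcal E)\|\mathbb P)=\kappa_{\mathcal E}$. Second, for distributions $F,F'$ and any function $\psi$,

$$\mathbb E_{F'}\psi\le D(F'\|F)+\ln\mathbb E_Fe^\psi.\tag{7}$$

Third, two distributions on $a$ points at total variation distance $t$ have entropies that differ by at most $t\ln a+h_2(t)$.

### 5.1 Proof of Theorem 1

We first replace the individual sequence by a random input on which the same system is reliable.

**Lemma 1.** *Let $0<\delta<1$ and $P_{\rm b}\le\delta^2$. For all large $n$ divisible by $k$, there is a distribution of $U$ with $H(U)\ge n[H_\delta(\boldsymbol u)-\delta]$ under which the expected number of errors in the first $n-kd$ symbols is at most $3\delta n$.*

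*Proof.* Let $\pi_t$ be the joint law of the two states after $t$ chunks of $\boldsymbol u$. These laws lie in a compact simplex. Hence there is $t_0$ such that every $\pi_t$ is within total variation distance $\delta$ of some $\pi_{t'}$ with $t'\le t_0$.

Cut $\boldsymbol u$ into blocks of length $n'=n-kt_0$. Call a block good if its expected number of errors is at most $\delta n'$. The other blocks have upper density at most $\delta$. Let $\mathcal G$ be the set of words that occur as good blocks. Replacing each remaining block by a word of $\mathcal G$ gives a sequence $\boldsymbol v$ with $h(\boldsymbol v)\le(\ln|\mathcal G|)/n'$. Therefore $\ln|\mathcal G|\ge n'H_\delta(\boldsymbol u)$.

For each word in $\mathcal G$, fix one good occurrence and a time $t'\le t_0$ whose state law is within $\delta$ of the law at its start. At least $|\mathcal G|/(t_0+1)$ words share the same $t'$. Let $U$ consist of $u^{kt'}$, a uniform choice among these words, and fixed padding. The entropy bound follows for large $n$.

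The expected number of errors in the first $n'-kd$ symbols of the chosen word depends only on that word and on the state law at its start. It is therefore at most $2\delta n'$. There are only $k(t_0+d)$ other positions. ∎

The next lemma shows that at most $\ln q$ of the information delivered in a window can depend on memory. It is the only step of the converse in which the bound on the number of states is used.

**Lemma 2.** *Let $R'<R$. There is $\epsilon_0>0$ with the following property. Suppose that $P_{\rm b}\le\epsilon_0$, $\mathcal L\le\epsilon_0$, and $\min\{q_{\rm r},q_{\rm d}\}\le q$. Then, for all large $n$ divisible by $k$, there are a distribution of $U$ and random variables $\xi_i$, one for each chunk, such that $\mathbb E|\xi_i|$ is uniformly bounded, $\sum_i\mathbb E\xi_i\ge NR'$, and*

$$\mathbb E\Big[\sum_{i\in J}\xi_i\,\Big|\,\mathcal E\Big]\le I_{\mathcal E}+\ln q+\kappa_{\mathcal E}\tag{8}$$

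*for every window $J$ and product event $\mathcal E$.*

*Proof.* Let $\Delta(t)=h_2(t)+t\ln(\alpha-1)$. Choose $\delta\le1/6$ such that

$$H_\delta(\boldsymbol u)-\delta-\Delta(3\delta)-2\delta^2>\lambda R'.$$

Put $\epsilon_0=\delta^2$, and take the distribution of Lemma 1.

Suppose first that $q_{\rm r}\le q$. Define

$$\xi_i=\ln\frac{\mathbb P(\tilde Y_i|U,\tilde Y_0^{i-1})}{\mathbb P(\tilde Y_i|\tilde Y_0^{i-1})}.$$

By Fano's inequality, $\sum_i\mathbb E\xi_i=I(U;Y^N)\ge H(U)-n\Delta(3\delta)-O(1)\ge NR'$. By (6), the left side of (8) is at most $I(U;Y_J|Y_-,\mathcal E)+\kappa_{\mathcal E}$.

Degradedness gives $H(Y_J|Z_-,\mathcal E)\ge H(Y_J|Y_-,\mathcal E)$. Let $S$ be the encoder state at the start of $J$. Given $(U,S)$, the vectors $X_-$ and $X_J$ are independent, and conditioning on a product event preserves this. Since $H(S|U,\mathcal E)\le\ln q$,

$$H(Y_J|U,Z_-,\mathcal E)\le H(Y_J|U,S,\mathcal E)+\ln q\le H(Y_J|U,Y_-,\mathcal E)+\ln q.$$

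Thus $I(U;Y_J|Y_-,\mathcal E)\le I_{\mathcal E}+\ln q$, which proves (8).

Suppose next that $q_{\rm d}\le q$. Let $A_i$ be the source chunk estimated at time $i$, and $\hat A_i$ its estimate. Both are empty for $i<d$. Let $\phi$ be the memoryless $\alpha$-ary symmetric channel with error probability $3\delta$, and define

$$\xi_i=\ln\frac{\phi(A_i|\hat A_i)}{\mathbb P(A_i|A_0^{i-1},Z^N)}.$$

For large $n$ we have $I(U;Z^N)\le2\delta^2n$, and so

$$\sum_i\mathbb E\xi_i\ge H(U|Z^N)-n\Delta(3\delta)-O(1)\ge NR'.$$

Now let $S$ be the decoder state at the start of $J$. Then $\hat A_J$ is a function of $(Y_J,S)$. By (6), the left side of (8) is at most

$$\begin{aligned}H(A_J|A_-,Z^N,\mathcal E)-H(A_J|\hat A_J,\mathcal E)+\kappa_{\mathcal E}&\le I(A_J;Y_J,S|Z_-,\mathcal E)+\kappa_{\mathcal E}\\&\le I_{\mathcal E}+\ln q+\kappa_{\mathcal E}.\end{aligned}$$

In both cases, $\mathbb E|\xi_i|$ is bounded in terms of $k,m,\delta$ and the alphabet sizes. ∎

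Fix $\gamma>0$ such that $R'=\bar C(\theta)+5\gamma<R$. For every $P$, choose $V_P\in\mathcal V(P)$ with $\Psi_\theta(P,V_P)\le\bar C(\theta)+\gamma$. Let $w$ be the smallest positive entry of $W$.

Divide time into *slots* of $\ell$ channel uses, where $m$ divides $\ell$. If the channel inputs in the slots of a window $J$ have types $P_1,\ldots,P_r$, write

$$L=r\ell,\qquad V_j=V_{P_j},\qquad D_J=\ell\sum_jD(V_j\|W|P_j).$$

Note that $D_J\le L\ln(1/w)$.

**Lemma 3.** *Let $\mathcal E$ be a product event on which the types $P_1,\ldots,P_r$ are fixed. Suppose that*

$$\kappa_{\mathcal E}\le\gamma L,\qquad I_{\mathcal E}+D_J/\theta\ge[\bar C(\theta)+3\gamma]L.$$

*If $L\ge L_0$, then*

$$I(U;Z_J|Z_-)\ge c\exp\{-D_J-\kappa_{\mathcal E}-L^{2/3}\},$$

*where $c>0$ and $L_0$ depend only on $\gamma$ and $W$.*

*Proof.* Let $V$ be the product channel that uses $V_j$ in slot $j$. Define a law $\tilde{\mathbb P}$ by giving $(U,Z_-,X_J,Y_J)$ its conditional law given $\mathcal E$ and drawing $Z_J$ from $V(\cdot|X_J)$. Tildes on $\mathbb E$ and $I$ refer to this law. As laws of $(U,Z_-,X_J,Z_J)$,

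$$\frac{\tilde{\mathbb P}}{\mathbb P}\le e^{\kappa_{\mathcal E}}\frac{V(Z_J|X_J)}{W^L(Z_J|X_J)}\le e^{\kappa_{\mathcal E}}w^{-L}.\tag{9}$$

Consider the information density of the actual system,

$$\Lambda=\ln\frac{\mathbb P(Z_J|U,Z_-)}{\mathbb P(Z_J|Z_-)}.$$

Its mean under the new law is

$$\tilde{\mathbb E}\Lambda=\tilde I(U;Z_J|Z_-)-D_1+D_2,\tag{10}$$

where $D_1=\tilde{\mathbb E}D(\tilde{\mathbb P}_{Z_J|U,Z_-}\|\mathbb P_{Z_J|U,Z_-})$ and $D_2=\tilde{\mathbb E}D(\tilde{\mathbb P}_{Z_J|Z_-}\|\mathbb P_{Z_J|Z_-})$. By (9) and the chain rule, $D_1\le\kappa_{\mathcal E}+D_J$.

To bound $D_2$, let $Q_j$ minimize $D(P_jV_j\|Q)$ over $\mathcal Q$. Put $\rho_j=P_jV_j/Q_j$, with the value zero where $P_jV_j$ vanishes. Differentiating at $Q_j$ in the direction $W_x-Q_j$ shows that $\sum_zW(z|x)\rho_j(z)\le1$ for every $x\in\mathcal X$. Hence the product of the factors $\rho_j(Z_t)$, over all positions $t$ in all slots $j$, has conditional mean at most 1 under $\mathbb P$ given $Z_-$. Applying (7) to its logarithm gives

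$$D_2\ge\ell\sum_jD(P_jV_j\|Q_j).$$

For the first term of (10), let $\bar P$ be the product distribution that uses $P_j$ in slot $j$. Because the types are fixed,

$$\tilde I(U;Z_J|Z_-)=\ell\sum_jI(P_j,V_j)-\tilde{\mathbb E}D(\tilde{\mathbb P}_{X_J|Z_-}V\|\bar PV)-\tilde I(X_J;Z_J|U,Z_-).$$

The same identity holds for $I_{\mathcal E}$, with the main channel in place of $V$. Since the main channel is less noisy, both subtracted terms are then at least as large. Thus

$$\tilde I(U;Z_J|Z_-)\ge I_{\mathcal E}-\ell\sum_j[I(P_j,Q_{\rm M})-I(P_j,V_j)].$$

Combine these bounds, using $\min_{Q\in\mathcal Q}D(V_j\|Q|P_j)=I(P_j,V_j)+D(P_jV_j\|Q_j)$. This gives

$$\tilde{\mathbb E}\Lambda\ge I_{\mathcal E}-\ell\sum_j\Psi_\theta(P_j,V_j)+D_J/\theta-\kappa_{\mathcal E}\ge\gamma L.$$

We now pass from the mean to a probability. Since $\Lambda\le-\ln\mathbb P(Z_J|Z_-)$, we have $\mathbb P\{\Lambda>t\}\le|\mathcal Z|^Le^{-t}$. With $b=\gamma+\ln(|\mathcal Z|/w)$, (9) gives $\tilde{\mathbb P}\{\Lambda>bL+t\}\le e^{-t}$. It follows that

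$$\gamma L\le2+bL\,\tilde{\mathbb P}\{\Lambda\ge1\},$$

so $\tilde{\mathbb P}\{\Lambda\ge1\}\ge\gamma/(2b)$ for large $L$.

Under $\tilde{\mathbb P}$, given $X_J$, the variable $\ln(V/W^L)$ has mean $D_J$ and variance $O(L)$, uniformly in the channels $V_j$. By Chebyshev's inequality, it exceeds $D_J+L^{2/3}$ with probability at most $\gamma/(4b)$ for large $L$. Then (9) yields

$$\mathbb P\{\Lambda\ge1\}\ge\frac\gamma{4b}\exp\{-D_J-\kappa_{\mathcal E}-L^{2/3}\}.$$

Finally, $\mathbb Ee^{-\Lambda}\le1$, and therefore

$$I(U;Z_J|Z_-)=\mathbb E\Lambda\ge\mathbb E[\Lambda-1+e^{-\Lambda}]\ge e^{-1}\mathbb P\{\Lambda\ge1\}.\qquad∎$$

It remains to find many windows to which Lemma 3 applies. We may assume $\mathcal L\le\epsilon_0$, since otherwise the theorem holds for large $q$. Apply Lemma 2, with $\ell=m\lceil(\ln q)^{2/3}\rceil$ and $N$ a large multiple of $\ell$.

Parse the slots from left to right, closing the current window as soon as

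$$\gamma L+D_J/\theta\ge\ln q.\tag{11}$$

Every complete window satisfies

$$\frac{\ln q}{\gamma+\theta^{-1}\ln(1/w)}\le L\le L_{\max}:=\frac{\ln q}\gamma+\ell,\qquad D_J\le\theta\ln q-\theta\gamma L+O(\ell).\tag{12}$$

The possible type sequences of complete windows form a prefix-free set. Their number is at most $\Gamma=(\ell+1)^{\beta L_{\max}/\ell}$, and $\ln\Gamma=o(\ell)$ as $q\to\infty$.

For each slot and each such type sequence, let $\mathcal E$ be the event that a complete window starts at that slot and has those types. If it has positive probability, this is a product event. Events with the same starting slot are disjoint. Hence, for large $q$,

$$\sum_{\mathcal E}\mathbb P(\mathcal E)\kappa_{\mathcal E}\le\frac N\ell\ln(\Gamma+1)\le\frac{\gamma N}2,\qquad\sum_{\mathcal E}\mathbb P(\mathcal E)L\le N.$$

Multiply (8) by $\mathbb P(\mathcal E)$ and sum. The final incomplete window contributes $O(1)$ to $\sum_i\mathbb E\xi_i$ as $N\to\infty$. For large $N$ we obtain

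$$\sum_{\mathcal E}\mathbb P(\mathcal E)\big[I_{\mathcal E}+\ln q-(R'-\gamma)L\big]\ge\frac{\gamma N}3.$$

Each bracket is at most $L_{\max}\ln\beta+\ln q$. The events with a non-negative bracket therefore have total probability at least $2c'N/\ln q$, where $c'>0$ does not depend on $q$ or on the system.

Discard those of probability less than $c'/(\Gamma\ln q)$. There are at most $N\Gamma$ events, so the remaining ones have total probability at least $c'N/\ln q$. They therefore have at least $c'N/\ln q$ distinct starting slots. Keep one event for each of these slots.

Each event kept has $\kappa_{\mathcal E}=o(\ln q)$, which is at most $\gamma L$ for large $q$. Its non-negative bracket and (11) give the other hypothesis of Lemma 3. By that lemma and (12),

$$I(U;Z_J|Z_-)\ge q^{-\theta}e^{\theta\gamma L-o(\ln q)}\ge q^{-\theta+c''}$$

for a constant $c''>0$. Each channel use lies in at most $L_{\max}$ of these windows. The chain rule gives

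$$\frac{I(U;Z^N)}N\ge\frac{c'}{L_{\max}\ln q}\,q^{-\theta+c''}.$$

Thus $\mathcal L\ge q^{-\theta}$ once $q$ exceeds a threshold that does not depend on the system. ∎

### 5.2 Proof of Theorem 2

We may assume $\epsilon_{\rm r}\le1$. Put $\delta=\epsilon_{\rm r}/4$. Choose a rational distribution $P$, a distribution $Q=P'W\in\mathcal Q$, and numbers $R_1,R_2$ such that

$$R_1>R,\qquad R_2>D_{1+\theta}(W\|Q|P),\qquad R_1+R_2<I(P,Q_{\rm M}).$$

The slot length $\ell$ tends to infinity along the multiples of a fixed integer, chosen so that $m$ divides $\ell$ and $P$ is a type of length $\ell$. Let $\Omega$ and $\mathcal B$ be the smallest binary vector spaces of sizes at least $e^{\ell R_1}$ and $e^{\ell R_2}$, and let $\mathcal A=\Omega\times\mathcal B$.

By the coding theorem for constant-composition codes [17], there is a code $\{x(a):a\in\mathcal A\}$ of length $\ell$ and composition $P$ whose maximal error probability over $Q_{\rm M}$ tends to zero. Let $W_a$ be the wiretapper's output law for $x(a)$, and let $\bar W$ be the average of these laws. Then

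$$W_a\le|\mathcal A|\bar W,\qquad\sum_zW_a(z)\left[\frac{W_a(z)}{|\mathcal B|Q^\ell(z)}\right]^\theta\le1.\tag{13}$$

**The code.** Fix a large integer $\nu$ and put $M=|\mathcal B|^\nu$, so that $M\ge|\mathcal A|$. A *frame* consists of $T_0$ start-up slots followed by $T\ge2$ message slots. The integers $T_0$ and $T$ are chosen below and do not depend on $\ell$.

Both machines keep a shift register $\sigma_t=(b_{t-\nu},\ldots,b_{t-1})\in\mathcal B^\nu$. The code is specified by public tables $K_t:\mathcal B^\nu\to\mathcal A$, for $1\le t\le T$. To send $\omega_t\in\Omega$ in message slot $t$, the encoder draws $b_t$ uniformly from $\mathcal B$ and transmits $x(a_t)$, where

$$a_t=(\omega_t,b_t)+K_t(\sigma_t).$$

The decoder estimates $a_t$, subtracts $K_t(\sigma_t)$, and updates its register.

With probability $\delta$, the frame is a dummy. In that case each message slot independently carries either a uniform codeword or an i.i.d. $P'$ vector, with equal probabilities. The wiretapper's law for these slots is $G=[(\bar W+Q^\ell)/2]^{\otimes T}$.

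Assume for now that $\sigma_1$ is uniform and independent of the message and of the wiretapper's earlier observations. Let $P_\omega$ be the wiretapper's law in the message slots of a genuine frame with message $\omega\in\Omega^T$. Define

$$F_\omega=(1-\delta)P_\omega+\delta G,\qquad F=(1-\delta)\bar W^{\otimes T}+\delta G,\qquad\varepsilon=(|\mathcal A|/M)^\theta.$$

Draw all table entries independently and uniformly. Then $\mathbb EF_\omega=F$. Below, $c$ denotes constants that do not depend on $\ell$ or $\omega$.

**The mean divergence.** We claim that

$$\mathbb ED(F_\omega\|F)\le c\varepsilon.\tag{14}$$

The dummy part contributes $\delta\sum_zG(z)\,\mathbb E\ln[F_\omega(z)/F(z)]$, which is non-positive by Jensen's inequality. It remains to bound $\mathbb E\ln[F_\omega(Z)/F(Z)]$, where $Z=(Z_1,\ldots,Z_T)$ is generated by a genuine frame with random symbols $b=(b_{1-\nu},\ldots,b_T)$.

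Condition on $b$, on the $T$ table entries that it uses, and on $Z$. The other entries are still independent and uniform. The number $P_\omega(Z)$ is the average of $\prod_tW_{a_t'}(Z_t)$ over an independent path $b'$, with registers $\sigma'_t$ and labels $a'_t$. Let

$$\mathcal J=\{t\le T:\sigma_t'=\sigma_t\},\qquad\mathcal J^\circ=\{t\in\mathcal J:t+1\in\mathcal J\}.$$

For $t\notin\mathcal J$, the factors $W_{a'_t}(Z_t)$ are independent with means $\bar W(Z_t)$. For $t\in\mathcal J^\circ$, we have $a_t'=a_t$. For the remaining $t$, we use $W_{a_t'}\le|\mathcal A|\bar W$.

Suppose that $\mathcal J$ consists of $r\ge1$ maximal intervals, so that $|\mathcal J\setminus\mathcal J^\circ|=r$. An interval $[t_1,t_2]$ forces $b'$ to agree with $b$ at positions $t_1-\nu,\ldots,t_2-1$. If $t_2<T$, it also forces a disagreement at $t_2$. The sets of positions belonging to different intervals are therefore disjoint, and this value of $\mathcal J$ has probability at most $M^{-r}|\mathcal B|^{-|\mathcal J^\circ|}$.

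Hence the conditional mean of $P_\omega(Z)$ is at most

$$\bar W^{\otimes T}(Z)+\frac{|\mathcal A|}M\sum_{\mathcal J\ne\emptyset}\ \prod_{t\in\mathcal J^\circ}\frac{W_{a_t}(Z_t)}{|\mathcal B|}\prod_{t\notin\mathcal J^\circ}\bar W(Z_t).$$

The dummy frames ensure that, for every $\mathcal J$,

$$F(Z)\ge\delta2^{-T}\prod_{t\in\mathcal J^\circ}Q^\ell(Z_t)\prod_{t\notin\mathcal J^\circ}\bar W(Z_t).$$

Jensen's inequality now gives

$$\mathbb E\ln\frac{F_\omega(Z)}{F(Z)}\le\mathbb E\ln\left[1+\frac{2^T|\mathcal A|}{\delta M}\sum_{\mathcal J\ne\emptyset}\ \prod_{t\in\mathcal J^\circ}\frac{W_{a_t}(Z_t)}{|\mathcal B|Q^\ell(Z_t)}\right].$$

For $0<\theta\le1$ and $x_i\ge0$, we have $\ln(1+\sum_ix_i)\le\theta^{-1}\sum_ix_i^\theta$. Together with (13), this bounds the right side by $\theta^{-1}2^T(2^T/\delta)^\theta\varepsilon$, which proves (14).

**One set of tables for all messages.** On signed measures on the support of $F$, define the norm

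$$\|\zeta\|=\sup\Big\{\sum_z\psi(z)\zeta(z):\ |\psi|\le1,\ \mathbb E_F\psi^2\le\varepsilon\Big\}.$$

It is at most the $\ell_1$ norm. From (7) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\|F_\omega-F\|\le D(F_\omega\|F)+\varepsilon.\tag{15}$$

For a bound in the other direction, let $\chi=\sum_z(F_\omega-F)^2/(F_\omega+F)$. If $\chi>\varepsilon$, the test function $\psi=\sqrt{\varepsilon/\chi}\,(F_\omega-F)/(F_\omega+F)$ shows that $\|F_\omega-F\|\ge\sqrt{\varepsilon\chi}$. Also, $F_\omega\le|\mathcal A|^TF$, and

$$x\ln x-x+1\le(4+3\ln^+x)\frac{(x-1)^2}{x+1},$$

as one checks separately for $x\le3$ and $x\ge3$. Therefore

$$D(F_\omega\|F)\le(4+3T\ln|\mathcal A|)\big(\varepsilon+\|F_\omega-F\|^2/\varepsilon\big).\tag{16}$$

We use the following moment inequality of Hoffmann-Jørgensen type, which follows from [18, Theorem 6.20] by centering. If $\zeta_i$ are independent random vectors in a finite-dimensional normed space, each of norm at most $B$, then

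$$\Big(\mathbb E\big\|\textstyle\sum_i\zeta_i\big\|^T\Big)^{1/T}\le c_T\Big(\mathbb E\big\|\textstyle\sum_i\zeta_i\big\|+B\Big),\tag{17}$$

where $c_T$ depends only on $T$.

Fix $\omega$, and let $\Phi_t=\mathbb E[\,\|F_\omega-F\|\mid K_1,\ldots,K_t]$. By (14) and (15), $\Phi_0\le c\varepsilon$.

Fix $K_1,\ldots,K_{t-1}$, and split $P_\omega=\sum_\sigma P_{\omega,\sigma}$ according to the value $\sigma$ of $\sigma_t$. Each piece has mass $1/M$ and depends on $K_t$ only through $K_t(\sigma)$. Regard

$$\zeta_\sigma=(1-\delta)\big(P_{\omega,\sigma}-\bar W^{\otimes T}/M\big)$$

as a function of $(K_{t+1},\ldots,K_T)$. Give such functions the norm obtained by averaging $\|\cdot\|$ over these later tables. The $\zeta_\sigma$ are then independent vectors of norm at most $2/M$, and $\Phi_t$ is the norm of their sum. By (17),

$$\mathbb E[\Phi_t^T\mid K_1,\ldots,K_{t-1}]^{1/T}\le c_T(\Phi_{t-1}+2/M).$$

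Iterating with Minkowski's inequality, and using $1/M\le\varepsilon$, gives $\mathbb E\|F_\omega-F\|^T\le(c\varepsilon)^T$. Summing over the $|\Omega|^T$ messages shows that some choice of tables has $\max_\omega\|F_\omega-F\|\le c|\Omega|\varepsilon$. For these tables, (16) yields

$$\max_\omega D(F_\omega\|F)\le c\,\ell\,|\Omega|^2\varepsilon.\tag{18}$$

This bounds the mutual information between the message and the wiretapper's output for every message distribution.

**Start-up.** Suppose that $a$ is uniform on $\mathcal A$ and $x(a)$ is sent. By Jensen's inequality and (13), the wiretapper's best probability of guessing $a$ satisfies

$$p_{\rm g}\le\frac1{|\mathcal A|}\sum_zQ^\ell(z)\Big[\sum_a\Big(\frac{W_a(z)}{Q^\ell(z)}\Big)^{1+\theta}\Big]^{1/(1+\theta)}\le|\Omega|^{-\theta/(1+\theta)}.$$

To fill one cell of the register, the encoder sends $T_1$ independent uniform codewords, and both machines apply a linear map $\mathcal A^{T_1}\to\mathcal B$ to their indices. This map is computed as a running sum in the cell.

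Linear maps form a universal hash family. By the leftover hash lemma with side information [19, Lemma 2.4], one of them makes the cell uniform and independent of the wiretapper's output, up to total variation distance $\frac12(|\mathcal B|p_{\rm g}^{T_1})^{1/2}$.

Choose $T_1$, independently of $\ell$, so that the total distance for all $\nu$ cells is at most $M^{-2}$ for large $\ell$. Put $T_0=\nu T_1$, and choose $T\ge T_0/\delta$. By continuity of entropy, this start-up changes the mutual information of a frame by $O(\ell M^{-2})$.

Frames are independent given their messages, so the total leakage is at most the sum of the bounds for the individual frames. By (18) and data processing,

$$\mathcal L\le M^{-\theta}e^{c_3\ell}\tag{19}$$

for large $\ell$, where $c_3$ does not depend on $\nu$.

**Reliability and number of states.** Choose $\boldsymbol v$ that differs from $\boldsymbol u$ on a set of upper density at most $\delta$ and has $h(\boldsymbol v)<\lambda R_1$. For large $\ell$, its substrings of length $\ell/\lambda$ can be indexed by $\Omega$. The encoder maps each source block of this length to the nearest such substring and sends its index in the next slot. The decoder outputs the substring one slot later. Blocks that would be sent in start-up slots or dummy frames are lost.

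Quantization, start-up slots and dummy frames each contribute at most $\delta$ to $P_{\rm b}$. The probability that some codeword in a frame is decoded incorrectly tends to zero. Thus $P_{\rm b}\le\epsilon_{\rm r}$ for large $\ell$.

Each machine stores its register, a bounded number of blocks of length $O(\ell)$, and its position in the frame. The encoder also stores the dummy flag. For large $\ell$, each therefore has at most $Me^{c_4\ell}$ states, where $c_4$ does not depend on $\nu$.

Given $q$, take the largest allowed $\ell$ with $Me^{c_4\ell}\le q$. By (19),

$$\liminf_{q\to\infty}\frac{-\ln\mathcal L^*(q,\epsilon_{\rm r})}{\ln q}\ge\frac{\theta\nu R_2-c_3}{\nu R_2+c_4}.$$

The right side tends to $\theta$ as $\nu\to\infty$. ∎

### 5.3 Proof of Theorem 3

Taking in (1) a distribution $P$ that achieves $C_{\rm s}$, with $Q=PW$, shows that $C(\theta)\to C_{\rm s}$ as $\theta\downarrow0$. Hence $\theta^*>0$. Theorem 2, applied just below $\theta^*$, gives the upper bound.

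Next, $C$ is strictly decreasing as long as it exceeds $C(\infty)$. Indeed, suppose that $C(\theta_1)=C(\theta_2)$ with $\theta_1<\theta_2$, and let $(P,Q)$ achieve $C(\theta_2)$. The two Rényi divergences then agree. By the equality case of Jensen's inequality, $W_x/Q$ is constant on the support of $W_x$ whenever $P(x)>0$. The divergence is then the same for all orders, and so $C(\theta_2)=C(\infty)$.

It follows that $C(\theta)<R$ for $\theta>\theta^*$. By Theorem 1, it suffices to prove that $\bar C(\theta)\le C(\theta)$ for $\theta$ near $\theta^*$.

*Cases (a) and (d).* Given $P$, let $Q_P$ minimize $D_{1+\theta}(W\|Q|P)$ over $\mathcal Q$, and let $V_x\propto W_x^{1+\theta}Q_P^{-\theta}$. As functions of $Q$, both $D_{1+\theta}(W\|Q|P)$ and $D(V\|Q|P)$ have gradient $-PV/Q_P$ at $Q_P$. The second function is convex, so $Q_P$ also minimizes it over $\mathcal Q$. Equality in (3) gives

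$$\Psi_\theta(P,V)=I(P,Q_{\rm M})-D_{1+\theta}(W\|Q_P|P)\le C(\theta).$$

It remains to check that $V\in\mathcal V(P)$. In case (a), every channel is a degraded version of the main channel.

In case (d), the entries of $W$ and of every $Q\in\mathcal Q$ are bounded away from zero. Thus $V\to W$ as $\theta\to0$, uniformly in $P$. If $\Xi$ is a right inverse of $Q_{\rm M}$, then

$$V=Q_{\rm M}\big[Q_{\rm W}+\Xi(V-W)\big].$$

The matrix in brackets has unit row sums, and its entries are positive for small $\theta$. So $V$ is a degraded version of $Q_{\rm M}$. Finally, strict monotonicity shows that $\theta^*\to0$ as $R\uparrow C_{\rm s}$.

*Case (b).* Uniform $P$ and $Q$ show that $C(\theta)$ is at least the right side of (4). Let $V$ be binary symmetric with crossover probability $p'$, where $p'/(1-p')=[p_2/(1-p_2)]^{1+\theta}$. Near $\theta^*$ we have $p'>p_1$, so $V\in\mathcal V(P)$ for every $P$. Since $D(V\|Q|P)\ge I(P,V)$,

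$$\Psi_\theta(P,V)\le h_2(p')-h_2(p_1)+\frac{1+\theta}\theta D(p'\|p_2),$$

where the last divergence is binary. This equals the right side of (4).

*Case (c).* Uniform $P$ and $Q=PW$ show that $C(\theta)$ is at least the right side of (5). Let $V$ be the erasure channel with $e'=e_2/[e_2+(1-e_2)\beta^\theta]$. Near $\theta^*$ we have $e'>e_1$, so $V\in\mathcal V(P)$. Every $Q\in\mathcal Q$ gives the erasure symbol probability $e_2$, and hence $D(V\|Q|P)\ge I(P,V)+D(e'\|e_2)$. Therefore

$$\Psi_\theta(P,V)\le(e'-e_1)\ln\beta+D(e'\|e_2)/\theta,$$

which equals the right side of (5). ∎

### 5.4 Proof of Theorem 4

Let $q=\min\{q_{\rm r},q_{\rm d}\}$, and apply Lemma 2 with $R'=R/2$. By taking $c_1\le\epsilon_0$, we may assume that $\mathcal L\le\epsilon_0$.

Let $L$ be the least multiple of $m$ with $LR'\ge1+\ln q$. Take $N$ divisible by $L$, and cut time into windows of length $L$. By (8), applied to the sure event, the average of $I(U;Y_J|Z_-)$ over these windows is at least 1. By data processing, so is the average of $I(U;X_J|Z_-)$.

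Let $t$ be the total variation distance between $\mathbb P_{X_J|U,Z_-}$ and $\mathbb P_{X_J|Z_-}$, and let $\bar t$ be its average over $(U,Z_-)$ and the windows. Continuity of entropy gives $1\le\bar tL\ln\beta+\ln2$.

Let $\Xi$ be a right inverse of $W$, and let $B\ge1$ be its largest absolute row sum. For every signed measure $\zeta$ on $\mathcal X^L$,

$$\|\zeta\|_1=\|\zeta W^{\otimes L}\Xi^{\otimes L}\|_1\le B^L\|\zeta W^{\otimes L}\|_1.$$

The distance between the corresponding laws of $Z_J$ is thus at least $B^{-L}t$. Pinsker's inequality, Jensen's inequality and the chain rule give

$$\frac{I(U;Z^N)}N\ge\frac{2B^{-2L}}L\left(\frac{1-\ln2}{L\ln\beta}\right)^2.$$

Since $L\le m+2(1+\ln q)/R$ and $L^{-3}\ge e^{-3L}$, the theorem follows with $c_2=4\ln B+6$. ∎
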